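\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Instance-Optimal Probing Method for a Linear Bandit driven by a Linear Gaussian Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear bandit on the unit sphere whose parameter is the state of a known, stable Linear Gaussian Dynamical System (LGDS). Regret is known to grow linearly in this environment, but the existing bounds do not show that any method has a slope close to the best one. We propose Kalman filter Cubic Threshold Probing (Kalman-CTP), which has no tuning parameter and needs one eigenvector per round. On every system and for all sufficiently long horizons, its regret is at most a constant times the regret of the optimal policy for that system. The constant is polynomial in a conditioning number and otherwise independent of the dimension, the stability margin, the noise levels and the horizon. For isotropic dynamics with dimension $d$, drift rate $\epsilon$ and noise variance $\sigma^2\ge\min\{1,d\epsilon\}$, we show that the optimal regret per round has exact order $\sqrt d\min\{1,(d\sigma^2\epsilon)^{1/3}\}$. On such systems the earlier methods Kalman-UCB, IDEA and KODE can exceed the optimal regret by a factor of order $d^{1/3}$.
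\end{abstract}

\begin{IEEEkeywords}
Non-stationary bandits, Kalman filters, dual control, instance optimality
\end{IEEEkeywords}

\section{Introduction}

A learner in a stochastic bandit sees the reward of only the action it takes, so each action serves both as a decision and as a measurement \cite{lattimore}. If the environment drifts, measurements go out of date and the learner has to keep paying for new ones. Regret then grows linearly, and a method has to be judged by its slope.

Gornet, Mo, and Sinopoli \cite{gms} studied this question when the parameter of a linear bandit is the state of a Linear Gaussian Dynamical System (LGDS). They showed that estimation and action selection cannot be optimized separately. They then proposed two methods, Kalman-UCB and IDEA, that add an optimism term to the reward predicted by the Kalman filter. Their upper bound \cite[Theorem 4]{gms} is expressed through the prediction errors of the method itself. Their lower bound for the unit sphere \cite[Theorem 2]{gms} is expressed through an assumed lower bound on the error covariance. Both are linear in the horizon, but their slopes need not be comparable.

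We close this gap on the unit sphere. Our method, Kalman filter Cubic Threshold Probing (Kalman-CTP), satisfies
\[
R_n(\text{Kalman-CTP})\le C\inf_\pi R_n(\pi)
\]
for every horizon $n$ above an explicit threshold. Here $R_n$ is regret, the infimum runs over all adaptive policies for the same system, and $C$ depends only on the conditioning number in Assumption \ref{as:kappa}. The difficulty is that good actions already carry information about the state, in an amount that depends delicately on the dynamics. We never compute this amount. Instead, we show that two policies with small regret receive almost the same information.

Our results are the following.
\begin{itemize}
\item Theorem \ref{th:lower} is a regret lower bound that is computed from the system parameters alone.
\item Theorem \ref{th:main}, the main result, is the guarantee displayed above.
\item Theorem \ref{th:iso} gives the optimal regret of isotropic systems up to absolute constants.
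\item Theorem \ref{th:sep} shows that the guarantee fails for Kalman-UCB, IDEA and the greedy method KODE \cite{kode}.
\end{itemize}

Section \ref{sec:problem} sets up the problem. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:compare} compares the filters of two policies. Section \ref{sec:method} presents and analyzes Kalman-CTP. Section \ref{sec:discussion} treats isotropic systems and the earlier methods, and Section \ref{sec:conclusion} concludes.

\subsection{Works Related to the Environment}

Steady-state regret for independent arms was studied by Slivkins and Upfal \cite{slivkins} under Brownian drift, and by Chen, Golrezaei, and Bouneffouf \cite{chen} under autoregressive drift. Bogunovic, Scarlett, and Cevher \cite{bogunovic} introduced a Gaussian process model with drift rate $\epsilon$. For its squared exponential kernel, Mandl and Kekkonen \cite{mandl} recently proved an average regret of $\tilde O(\epsilon^{1/4})$. Min and Russo \cite{min} and Liu, Van Roy, and Xu \cite{liu} give information-theoretic upper bounds for general non-stationary environments. Guha, Munagala, and Shi \cite{guha} approximate the optimal \emph{reward} of certain restless bandits within a constant factor, which does not control a regret that is small next to the reward. To our knowledge, no constant-factor guarantee for regret was available for the environment of \cite{gms}.

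Several of our ideas have precedents. For a fixed parameter, Rusmevichientong and Tsitsiklis \cite{rt} identified the trade-off on the sphere between estimation error and exploration orthogonal to the best action. G\"u\c{c}l\"u and Bose \cite{trail} explore by tangential perturbations. A cube-root law arises from a similar trade-off in the work of Keskin and Zeevi \cite{keskin} on pricing under drifting demand. Experiments that start only when a test fires appear in event-triggered learning \cite{etl}. Our proofs use the classical least-squares description of the Kalman smoother \cite{rts} and a potential argument in the spirit of \cite{oful}.

\smallskip
\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, and $\|z\|_S^2=z^\top Sz$. For a unit vector $a$, $\Pi_a=I-aa^\top$. Intervals of rounds contain integers only.

\section{Problem Formulation}\label{sec:problem}

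The state $z_t\in\mathbb R^d$ and the reward $X_t$ obey
\begin{equation}\label{eq:lgds}
z_{t+1}=\Gamma z_t+\xi_t,\qquad X_t=\ip{a_t}{z_t}+\eta_t,
\end{equation}
with independent noises $\xi_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,\sigma^2)$, where $\sigma>0$. The learner knows $\Gamma$, $Q$ and $\sigma$. A policy chooses $a_t$ measurably with respect to $\mathcal F_{t-1}$, the sigma algebra generated by the earlier rewards and an independent random seed.

\begin{assumption}\label{as:basic}
The action set is the unit sphere and $d\ge2$. The spectral radius of $\Gamma$ is less than one, and $q\triangleq\lambda_{\min}(Q)>0$. The initial state is $z_1\sim\mathcal N(0,Z)$, independent of the noises, where $Z=\Gamma Z\Gamma^\top+Q$. We put $\zeta\triangleq\sqrt{\tr Z}$.
\end{assumption}

\begin{assumption}\label{as:kappa}
The conditioning number $\kappa\ge2$ satisfies:
\begin{enumerate}
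\item[(i)] $Q\preceq\kappa qI$;
\item[(ii)] $\Gamma^\top S\Gamma\preceq S$ for some $S$ with $I\preceq S\preceq\kappa I$;
\item[(iii)] $\min\{\tr Q,\|Z\|\}\le\kappa\sigma^2$;
\item[(iv)] $\tr Z\le\kappa(\tr Z-\|Z\|)$.
\end{enumerate}
\end{assumption}

Both assumptions hold throughout. The letters $C$ and $c$ denote positive constants that may change between occurrences. They depend only on $\kappa$, and $C$ and $1/c$ are at most a fixed power of $\kappa$.

\begin{remark}
Every system in Assumption \ref{as:basic} has a finite $\kappa$. Condition (ii) asks for no stability margin, and holds with $S=I$ whenever $\|\Gamma\|\le1$. Condition (iii) holds if the one-step drift is at most of the order of the measurement noise, or if every action has a bounded signal-to-noise ratio. Condition (iv) says that the state is not essentially one-dimensional. For example, let $\Gamma=\sqrt{1-\epsilon}\,HOH^{-1}$ with $O$ orthogonal, $Q=\epsilon Q_0$ and $\sigma\ge1$. If $H^{\pm1}$ and $Q_0^{\pm1}$ have bounded norms, then one $\kappa$ serves for all $d$, $O$, $\epsilon$ and $\sigma$.
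\end{remark}

The best action in round $t$ is $a_t^*=z_t/\|z_t\|$, so the instantaneous regret is
\begin{equation}\label{eq:r}
r_t\triangleq\|z_t\|-\ip{a_t}{z_t}=\tfrac12\|z_t\|\,\|a_t-a_t^*\|^2\ge\frac{\|\Pi_{a_t}z_t\|^2}{2\|z_t\|}.
\end{equation}
The regret of a policy $\pi$ is $R_n(\pi)\triangleq\sum_{t=1}^n\E r_t$, and the optimal regret is $R_n^*\triangleq\inf_\pi R_n(\pi)$.

Let $\hat z_t\triangleq\E[z_t\mid\mathcal F_{t-1}]$ be the Kalman prediction and $e_t\triangleq z_t-\hat z_t$ its error. The error covariance follows $P_1=Z$ and $P_{t+1}=g(P_t,a_t)$, where
\begin{equation}\label{eq:g}
g(P,a)\triangleq\Gamma\Big(P-\frac{Paa^\top P}{a^\top Pa+\sigma^2}\Big)\Gamma^\top+Q.
\end{equation}

\begin{lemma}\label{le:facts}
\begin{enumerate}
\item[(a)] Under any policy, $z_t\sim\mathcal N(\hat z_t,P_t)$ given $\mathcal F_{t-1}$. If $z_{t_0}$ with $t_0\le t$ is also given, the conditional covariance is obtained by restarting the recursion from $0$ in round $t_0$. The map $g(\cdot,a)$ is monotone, and $Q\preceq P_t\preceq Z$.
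\item[(b)] A centered Gaussian vector $w$ satisfies $\E\|w\|^{2j}\le(2j-1)!!\,(\E\|w\|^2)^j$ for $j\ge1$, and $(\E\|w\|)^2\ge\E\|w\|^2/3$.
\item[(c)] $\Pr(\|z_t\|\le x)\le Cx^2/\zeta^2$ for all $x>0$, and $\E\|z_t\|^{-1}\le C/\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is standard; see \cite[Chapter 13]{liptser} for adaptively chosen measurements and \cite{zhao} for monotonicity. For (b), diagonalize the covariance and apply Minkowski's inequality to $\|w\|^2$. The second claim follows from the case $j=2$ and H\"older's inequality. For (c), keep only the terms of degree two in the determinant and use (iv):
\[
\det(I+2Z/x^2)\ge2(\zeta^4-\tr Z^2)/x^4\ge2\zeta^4/(\kappa x^4).
\]
Hence $\Pr(\|z_t\|\le x)\le e\,\E e^{-\|z_t\|^2/x^2}=e\det(I+2Z/x^2)^{-1/2}\le Cx^2/\zeta^2$. Integration gives the last claim.
\end{proof}

\section{Perspective 1: Error that No Policy Can Remove}\label{sec:lower}

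The noise that enters the state during $k$ rounds has covariance $Q_k\triangleq\sum_{j=0}^{k-1}\Gamma^jQ(\Gamma^j)^\top$. Put $m(k)\triangleq\tr Q_k$. Condition (ii) gives $\|\Gamma^j\|^2\le\kappa$, and therefore
\begin{equation}\label{eq:Qk}
\|Q_k\|\le\kappa^2qk,\qquad m(k)\le\kappa\lceil k/j\rceil\,m(j)\quad(j\ge1).
\end{equation}
We will see that $k$ measurements remove at most $Cq^2k^3/\sigma^2$ of this variance. Accordingly, define
\begin{equation}\label{eq:scales}
\tau_0\triangleq\min\{k\ge1: m(k)\le q^2k^3/\sigma^2\},\qquad b\triangleq\sqrt{q^2\tau_0^3/\sigma^2},\qquad \mu\triangleq\zeta/b.
\end{equation}
Then
\begin{equation}\label{eq:b}
m(\tau_0)\le b^2\le Cm(\tau_0).
\end{equation}
Indeed, if $\tau_0\ge2$ then $m(\tau_0-1)>b^2/8$. If $\tau_0=1$ then $b^2\le\kappa q$, because (iii) implies $q\le\kappa\sigma^2$.

\begin{lemma}\label{le:noise}
\begin{enumerate}
\item[(a)] $\tr(\Pi_aQ_k)\ge c\,m(k)$ for every unit vector $a$ and every $k\ge1$.
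\item[(b)] If $\mu^2\ge2\kappa$, then $q\tau_0\le Cb^2$ and $q\sigma^2\le Cb^4$.
\item[(c)] If $0\preceq P\preceq Z$, then $\tr P\le\kappa b^2\big(1+\|P\|/(q\tau_0)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k_1\ge0$ be the largest integer with $m(k_1)\le\zeta^2/(2\kappa)$, and let $s_2$ denote the second singular value. Let $v$ be a top left singular vector of $\Gamma^{k_1}$. From (iv) and $Z=Q_{k_1}+\Gamma^{k_1}Z(\Gamma^{k_1})^\top$,
\[
\zeta^2/\kappa\le\tr(\Pi_vZ)\le\zeta^2/(2\kappa)+s_2(\Gamma^{k_1})^2\zeta^2.
\]
For $j\le k_1$ we have $s_2(\Gamma^{k_1})\le\sqrt\kappa\,s_2(\Gamma^j)$, so $s_2(\Gamma^j)^2\ge1/(2\kappa^2)$. Since $\|\Pi_a\Gamma^j\|\ge s_2(\Gamma^j)$,
\begin{equation}\label{eq:trans}
\tr(\Pi_aQ_k)\ge qk/(2\kappa^2)\qquad(k\le k_1+1).
\end{equation}
Together with $m(k)\le\tr(\Pi_aQ_k)+\kappa^2qk$, this proves (a) for $k\le k_1+1$. For larger $k$, use $\tr(\Pi_aQ_k)\ge c\,m(k_1+1)\ge c\zeta^2\ge c\,m(k)$.

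If $\mu^2\ge2\kappa$, then $\tau_0\le k_1$ by \eqref{eq:b}. Thus \eqref{eq:trans} gives $q\tau_0\le Cb^2$, and so $q\sigma^2=(q\tau_0)^3/b^2\le Cb^4$.

For (c), the matrices $G_j=(\Gamma^j)^\top S\Gamma^j$ decrease with $j$. With $G=G_{\tau_0}$, it follows that $q\tau_0\tr G\le\tr(SQ_{\tau_0})\le\kappa b^2$. Also, $\tr((S-G)Z)=\tr(SQ_{\tau_0})$. Now use $\tr P\le\tr(SP)\le\tr((S-G)Z)+\|P\|\tr G$.
\end{proof}

\begin{theorem}\label{th:lower}
Every policy has $\E r_t\ge cb^2/\zeta$ in every round. Hence $R_n^*\ge cnb^2/\zeta=cn\zeta\mu^{-2}$ for all $n$.
\end{theorem}
\begin{proof}
Let $k=\lceil\alpha\tau_0\rceil$ with $\alpha\in(0,1)$. By \eqref{eq:Qk} and \eqref{eq:b}, $m(k)\ge c\alpha b^2$. Run \eqref{eq:g} along the policy's actions from $P^\circ_{t-k}=0$, with $a_s=0$ for $s\le0$. Monotonicity gives $P_t\succeq P_t^\circ$. Unrolling the recursion shows that $P_t^\circ=Q_k-E$, where $E\succeq0$ and
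\[
\tr E\le\frac{\kappa}{\sigma^2}\sum_{j=0}^{k-1}\|Q_j\|^2\le\frac{\kappa^5q^2(k-1)^3}{\sigma^2}\le\kappa^5\alpha^3b^2.
\]
By Lemma \ref{le:noise}(a), $\tr(\Pi_{a_t}P_t)\ge(c\alpha-\kappa^5\alpha^3)b^2$, which is at least $cb^2$ for a suitable constant $\alpha$. The conditional law of $e_t$ is symmetric, so Lemma \ref{le:facts}(b) yields $\E\|\Pi_{a_t}z_t\|\ge\E\|\Pi_{a_t}e_t\|\ge cb$. By \eqref{eq:r} and the Cauchy--Schwarz inequality, $\E r_t\ge(\E\|\Pi_{a_t}z_t\|)^2/(2\E\|z_t\|)\ge cb^2/\zeta$.
\end{proof}

Theorem \ref{th:lower} counts only the error that would remain if measurements had no cost. The next section accounts for their cost.

\section{Perspective 2: Value of Selecting Other Actions}\label{sec:compare}

The next lemma bounds what a second action sequence can gain over a first one. It is deterministic, so it applies to the realized actions of any two adaptive policies.

\begin{lemma}\label{le:compare}
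Let $P_{s+1}=g(P_s,a_s)$ and $P'_{s+1}=g(P'_s,a'_s)$ for $0\le s<\tau$, with arbitrary $P_0\succ0$ and $P'_0\succeq0$. Suppose that $\|P_s\|\le Lq\tau$ for $0\le s\le\tau$. Then, for every orthogonal projector $\Pi$ and every $0<\theta\le1/(2+2L)$,
\begin{equation}\label{eq:compare}
\tr(\Pi P_\tau)\le\frac1\theta\tr(\Pi P'_\tau)+2\theta\,\frac{(Lq\tau)^2}{\sigma^2}\sum_{s=0}^{\tau-1}\|a'_s-a_s\|^2.
\end{equation}
\end{lemma}
\begin{proof}
By monotonicity we may take $P_0'=0$. For a path $h=(h_0,\dots,h_\tau)$, let
\[
\mathcal E_a(h)=\sum_{s=0}^{\tau-1}\Big(\|h_{s+1}-\Gamma h_s\|_{Q^{-1}}^2+\ip{a_s}{h_s}^2/\sigma^2\Big).
\]
Consider the Gaussian model with initial covariance $P_0$ and the nonrandom actions $a_s$. The posterior precision of its state path is the quadratic form $\|h_0\|^2_{P_0^{-1}}+\mathcal E_a(h)$. The blocks of the posterior covariance $\Sigma$ satisfy $\Sigma_{\tau\tau}=P_\tau$ and $\Sigma_{ss}\preceq P_s$. Fix a vector $v$ and put $f_s=\Sigma_{s\tau}v$. The precision form takes the value $v^\top P_\tau v$ at $f$. This fact and the Cauchy--Schwarz inequality for covariances give
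\[
\mathcal E_a(f)\le v^\top P_\tau v,\qquad\|f_s\|^2\le Lq\tau\,v^\top P_\tau v,\qquad\|\Sigma_{s\tau}\|\le Lq\tau.
\]

In the second model the posterior precision is $\mathcal E_{a'}$, restricted to paths with $h_0=0$. Completing the square gives $v^\top P'_\tau v\ge2\ip{v}{h_\tau}-\mathcal E_{a'}(h)$ for every such path. Choose $h_s=\theta(s/\tau)f_s$, so that
\[
h_{s+1}-\Gamma h_s=\theta\big[(s/\tau)(f_{s+1}-\Gamma f_s)+f_{s+1}/\tau\big].
\]
With $\delta_s=a'_s-a_s$, we obtain
\[
\mathcal E_{a'}(h)\le2\theta^2\Big[\mathcal E_a(f)+\sum_s\frac{\|f_{s+1}\|^2}{q\tau^2}+\sum_s\frac{\ip{\delta_s}{f_s}^2}{\sigma^2}\Big]
\le\theta\,v^\top P_\tau v+\frac{2\theta^2}{\sigma^2}\sum_s\ip{\delta_s}{\Sigma_{s\tau}v}^2.
\]
Since $\ip{v}{h_\tau}=\theta v^\top P_\tau v$, it follows that $v^\top P'_\tau v\ge\theta v^\top P_\tau v-2\theta^2\sigma^{-2}\sum_s\ip{\delta_s}{\Sigma_{s\tau}v}^2$. Summing over an orthonormal basis of the range of $\Pi$ proves \eqref{eq:compare}.
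\end{proof}

By \eqref{eq:r}, $\|z_s\|\,\|a'_s-a_s\|^2$ is at most four times the sum of the two instantaneous regrets. The last term of \eqref{eq:compare} can therefore be charged to regret with a small coefficient, provided that the first policy keeps $\|P_s\|$ small enough. This suggests a method that controls the largest eigenvalue of $P_s$ and otherwise acts greedily.

\section{Adding a Probe}\label{sec:method}

Kalman-CTP is stated as Algorithm \ref{alg:ctp}. Its threshold has the following informal explanation. An error variance $\lambda$ takes about $\lambda/q$ rounds to build up, and costs about $\lambda/\|\hat z_t\|$ per round. Halving it costs about $\|\hat z_t\|\sigma_t^2/\lambda$, where $\sigma_t^2$ is the variance of the greedy action's reward. The method probes when the accumulated cost exceeds the cost of halving.

\begin{algorithm}[ht]
\caption{Kalman filter Cubic Threshold Probing (Kalman-CTP)}\label{alg:ctp}
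\begin{algorithmic}[1]
\STATE \textbf{Input}: $\Gamma$, $Q$, $\sigma$. Set $q=\lambda_{\min}(Q)$, $\hat z_1=0$, $P_1=Z$.
\FOR{$t=1,2,\dots$}
\STATE \texttt{/* Action Selection */}
\STATE $\hat a_t=\hat z_t/\|\hat z_t\|$ (any unit vector if $\hat z_t=0$), and $\sigma_t^2=\sigma^2+\hat a_t^\top P_t\hat a_t$
\STATE $\lambda_t=\|P_t\|$, with a corresponding unit eigenvector $v_t$ such that $\ip{v_t}{\hat a_t}\ge0$
\IF{$\lambda_t^3\le q\sigma_t^2\|\hat z_t\|^2$}
\STATE $a_t=\hat a_t$ \quad (greedy round)
\ELSE
\STATE $a_t=(\sqrt{\lambda_t}\,\hat a_t+\sigma_tv_t)/\|\sqrt{\lambda_t}\,\hat a_t+\sigma_tv_t\|$ \quad (probe)
\ENDIF
\STATE \texttt{/* Observation and Update */}
\STATE Receive $X_t$, and compute $\hat z_{t+1}$ and $P_{t+1}$ with the Kalman filter
\ENDFOR
\end{algorithmic}
\end{algorithm}

In this section, unprimed quantities refer to Kalman-CTP.

\subsection{Cost and Benefit of a Probe}

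Let $\omega_t\triangleq\sigma_t^2/(\lambda_t+\sigma_t^2)$ for a probe and $\omega_t\triangleq0$ for a greedy round. Define
\begin{equation}\label{eq:D}
y_t\triangleq a_t^\top P_ta_t,\qquad D_t\triangleq\frac{\|P_ta_t\|^4}{y_t(y_t+\sigma^2)}\ge\frac{y_t^3}{y_t+\sigma^2}.
\end{equation}

\begin{lemma}\label{le:probe}
In every round, $\ip{a_t}{\hat a_t}\ge1-\omega_t$ and $\omega_t\|\hat z_t\|^2\le80D_t/q$. For a probe, $D_t\ge\lambda_t^3/(160(\lambda_t+\sigma^2))$.
\end{lemma}
\begin{proof}
Only probes need an argument. The squared normalizing factor lies between $\lambda_t+\sigma_t^2$ and twice that number. Hence $\|\Pi_{\hat a_t}a_t\|^2\le\omega_t$. As $\ip{a_t}{\hat a_t}\ge0$, the first claim follows. Similarly, $\ip{a_t}{v_t}^2\ge\omega_t/2$, so $\|P_ta_t\|^2\ge\lambda_t^2\omega_t/2$. Moreover,
\[
y_t\le\frac{2\lambda_t\hat a_t^\top P_t\hat a_t+2\sigma_t^2\lambda_t}{\lambda_t+\sigma_t^2}\le4\lambda_t\omega_t\le4\sigma_t^2.
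\]
Thus $D_t\ge\lambda_t^3\omega_t/(80\sigma_t^2)$. The other two claims follow from $\lambda_t^3>q\sigma_t^2\|\hat z_t\|^2$ and $\sigma_t^2\le\sigma^2+\lambda_t$.
\end{proof}

\begin{lemma}\label{le:potential}
For $s\le s'$,
\begin{align}
\lambda_{s'}&\le\kappa\lambda_s+\kappa^2q(s'-s),\label{eq:slow}\\
\sum_{t=s}^{s'}\frac{y_t^2}{y_t+\sigma^2}&\le\kappa\tr P_s+\kappa(s'-s)\tr Q,\label{eq:pot1}\\
\sum_{t=s}^{s'}D_t&\le\kappa^2\lambda_s\tr P_s+2\kappa^3q\sum_{t=s+1}^{s'}\tr P_t.\label{eq:pot2}
\end{align}
\end{lemma}
\begin{proof}
Put $\tilde P_t=S^{1/2}P_tS^{1/2}$, $\tilde Q=S^{1/2}QS^{1/2}$, $\tilde\Gamma=S^{1/2}\Gamma S^{-1/2}$ and $w=S^{1/2}P_ta_t/\sqrt{y_t+\sigma^2}$. Then $\|\tilde\Gamma\|\le1$, $\|\tilde Q\|\le\kappa^2q$, $ww^\top\preceq\tilde P_t$, and
\[
\tilde P_{t+1}=\tilde\Gamma(\tilde P_t-ww^\top)\tilde\Gamma^\top+\tilde Q.
\]
Taking norms gives \eqref{eq:slow}. Subtracting $ww^\top$ lowers the trace by $\|w\|^2\ge y_t^2/(y_t+\sigma^2)$. It lowers the trace of the square by
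\[
2w^\top\tilde P_tw-\|w\|^4\ge w^\top\tilde P_tw\ge\frac{\|w\|^4}{w^\top\tilde P_t^{-1}w}\ge D_t.
\]
Conjugation by $\tilde\Gamma$ increases neither quantity. Adding $\tilde Q$ raises the first by at most $\kappa\tr Q$, and the second by at most $2\tr(\tilde Q\tilde P_{t+1})\le2\kappa^3q\tr P_{t+1}$. Telescoping up to the measurement in round $s'$ gives \eqref{eq:pot1} and \eqref{eq:pot2}.
\end{proof}

\subsection{Bounding the Error Covariance}

The threshold moves with $\|\hat z_t\|$. To each size $x\ge b$ of the state we attach the time scale
\begin{equation}\label{eq:tau}
\tau(x)\triangleq\lceil\tau_0(x/b)^{2/3}\rceil,\qquad\text{for which}\qquad q\sigma^2x^2\le(q\tau(x))^3\le8q\sigma^2x^2.
\end{equation}
We also set
\[
x_-\triangleq b\mu^{3/7},\qquad x_+\triangleq b\mu^{8/7},\qquad T\triangleq\tau(x_+)=\lceil\tau_0\mu^{16/21}\rceil,\qquad A\triangleq4\sqrt\kappa.
\]
In this subsection we assume $\mu\ge\mu_0$, where $\mu_0$ is a sufficiently large power of $\kappa$.

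\begin{lemma}\label{le:cap}
There is a constant $L\le C$ with the following property. Let $x\ge x_-$ and $t>\tau(x)$. If $\|\hat z_s\|\le Ax$ in at least half of the rounds $s\in[t-\tau(x),t)$, then $\lambda_t\le Lq\tau(x)$ and $\tr P_t\le Cb^{4/3}x^{2/3}$.
\end{lemma}
\begin{proof}
The second bound follows from the first and Lemma \ref{le:noise}(c). Write $\tau=\tau(x)$ and $p=q\tau$, and suppose that $\lambda_t>Lp$. By \eqref{eq:slow}, $\lambda_s>L'p$ throughout the window $[t-\tau,t)$, where $L'=(L-\kappa^2)/\kappa$. We take $L'\ge1$, and the constants below do not depend on $L$.

For $\ell\in\{2^jL'p:j\ge0\}$, say that a round $s$ of the window has class $\ell$ if $\ell\le\lambda_s<2\ell$. For a class that occurs, let $W_\ell$ be the interval from its first round to $t-1$. On $W_\ell$ we have $\lambda_s\le C\ell$ by \eqref{eq:slow}. Put $N=b^2/(q\tau_0)=q\tau_0^2/\sigma^2$. Lemma \ref{le:noise}(c) and $P_s\preceq Z$ give
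\[
\tr P_s\le M_\ell\triangleq CN\min\{\ell,\mu^2q\tau_0\}\qquad(s\in W_\ell).
\]

\emph{Counting probes.} By \eqref{eq:pot2}, $\sum_{W_\ell}D_s\le C\ell M_\ell$. By Lemma \ref{le:probe}, the number of probes of class $\ell$ is at most
\[
C\sigma^2N/\ell+CM_\ell/\ell.
\]
Since $\ell\ge q\tau_0$, the first terms sum over $\ell$ to at most $C\tau_0$. If $\|Z\|\le\kappa\sigma^2$, then $\ell\le\kappa\sigma^2$, and the second term is at most $C$ times the first. Otherwise $\tr Q\le\kappa\sigma^2$ by (iii). In that case $b^2\le C\tau_0\sigma^2$ by \eqref{eq:Qk} and \eqref{eq:b}, so $N^2=b^2\tau_0/\sigma^2\le C\tau_0^2$. The second terms then sum to at most $C\tau_0\log\mu$. As $\tau\ge\tau_0\mu^{2/7}$ and $\mu\ge\mu_0$, the window contains fewer than $\tau/4$ probes.

\emph{Counting greedy rounds with $\|\hat z_s\|\le Ax$.} By \eqref{eq:tau}, such a round of class $\ell$ satisfies
\[
y_s+\sigma^2=\sigma_s^2\ge\frac{\ell^3}{qA^2x^2}\ge\frac{\sigma^2}{A^2}\Big(\frac\ell p\Big)^3.
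\]
For large $L$ this forces $y_s>\kappa\sigma^2$, which is impossible if $\|Z\|\le\kappa\sigma^2$. Otherwise $qd\le\tr Q\le\kappa\sigma^2$. The right side of \eqref{eq:pot1} on $W_\ell$ is then at most $C(d\ell+\tau\sigma^2)\le C\sigma^2\ell/q$. Each round being counted adds at least $(y_s+\sigma^2)/4$ to the left side. Hence class $\ell$ contains at most $C\tau(p/\ell)^2$ of them. Their total is at most $C\tau/L'^2$, which is less than $\tau/4$ for large $L$.

Thus fewer than half of the rounds have $\|\hat z_s\|\le Ax$, a contradiction.
\end{proof}

Now fix a round $t_0>T$ and put $x\triangleq\max\{\|z_{t_0}\|,x_-\}$. Call $t\in[t_0,t_0+4T)$ \emph{regular} if $\|z_t\|$ and $\|\hat z_t\|$ are both at most $Ax$ and, in the case $\|z_{t_0}\|\ge x_-$, both at least $x/A$.

\begin{lemma}\label{le:regular}
Each $t\in[t_0,t_0+4T)$ is irregular with probability at most $C\mu^{-8}$. Also, $\Pr(\|z_{t_0}\|>x_+)\le C\mu^{-8}$.
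\end{lemma}
\begin{proof}
Round $t$ is regular whenever
\begin{equation}\label{eq:suff}
\big|\|z_t\|_S-\|z_{t_0}\|_S\big|\le x_-/2\qquad\text{and}\qquad\|e_t\|\le x_-/A.
\end{equation}
By Lemma \ref{le:facts}(b) with $j=84$ and Markov's inequality, a centered Gaussian vector $w$ satisfies
\begin{equation}\label{eq:tail}
\E\|w\|^2\le Cb^2\mu^{16/21}=Cx_-^2\mu^{-2/21}\quad\Longrightarrow\quad\Pr(\|w\|>x_-/A)\le C\mu^{-8}.
\end{equation}
Let $k=t-t_0$. The first quantity in \eqref{eq:suff} is at most
\[
\|z_t-\Gamma^kz_{t_0}\|_S+\big\|(S-(\Gamma^k)^\top S\Gamma^k)^{1/2}z_{t_0}\big\|.
\]
Both terms have second moment $\tr(SQ_k)\le Cb^2T/\tau_0$, so \eqref{eq:tail} applies to them.

Next, Lemma \ref{le:facts}(b) with $j=28$ gives $\Pr(\|z_s\|>x_+)\le C\mu^{-8}$ for every $s$. By conditional Jensen, the same holds for $\hat z_s$. By Markov's inequality, outside an event of probability $C\mu^{-8}$, at least half of the $T$ rounds before $t$ have $\|\hat z_s\|\le x_+$. Lemma \ref{le:cap} then gives $\tr P_t\le Cb^2\mu^{16/21}$. On this $\mathcal F_{t-1}$-measurable event, apply \eqref{eq:tail} to the conditional law of $e_t$.
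\end{proof}

\subsection{Regret of Kalman-CTP (Algorithm \ref{alg:ctp})}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:basic} and \ref{as:kappa} hold, and let $\tau_0$ and $\mu$ be given by \eqref{eq:scales}. For every horizon $n\ge\tau_0\mu^3$,
\begin{equation}\label{eq:main}
R_n(\text{Kalman-CTP})\le C\,R_n^*,
\end{equation}
where $C$ is at most a fixed power of $\kappa$. In addition, $R_n(\text{Kalman-CTP})\le Cn\zeta\mu^{-4/3}$.
\end{theorem}

\begin{proof}
Let $\rho_t=(\|\hat z_t\|^2+\tr P_t)^{1/2}$ and $J_t=\rho_t-\ip{a_t}{\hat z_t}$. Then $\E\rho_t^2=\zeta^2$, and conditional Jensen gives $\E r_t\le\E J_t$. By Lemma \ref{le:probe},
\begin{equation}\label{eq:J}
\frac{\tr P_t}{2\rho_t}\le J_t\le\min\Big\{\rho_t,\ \frac{\tr P_t}{\rho_t}+\omega_t\|\hat z_t\|\Big\}.
\end{equation}
In particular, the regret is at most $n\zeta$. If $\mu<\mu_0$, both claims follow from this and Theorem \ref{th:lower}. Assume now that $\mu\ge\mu_0$.

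Run an arbitrary policy $\pi'$ on the same state path, with its own measurement noise. Write $a'_t$ and $r'_t$ for its actions and regrets, and put $\delta_t=a'_t-a_t$ and $\Pi'_t=\Pi_{a'_t}$.

\emph{Step 1: a good event.} Fix $t_0>T$, and define $x$ and regular rounds as before Lemma \ref{le:regular}. Put $\tau=\tau(x)$ and $I_j=[t_0+jT,t_0+4T)$ for $j=0,1,2,3$. Let $\mathcal G$ be the event that $x\le x_+$ and that at most $\mu^{-4}T$ rounds of $I_0$ are irregular. By Lemma \ref{le:regular} and Markov's inequality, $\Pr(\mathcal G^c)\le C\mu^{-4}$. Let $U$ be the sum of $J_t$ over the regular rounds of $I_3$. Since $J_t\le\rho_t$ and $\zeta\mu^{-2}=b^2/\zeta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:split}
\sum_{I_3}\E J_t\le\E[U;\mathcal G]+CTb^2/\zeta.
\end{equation}
On $\mathcal G$ we have $\mu^{-4}T\le\tau/2$ and $\tau\le T$. Hence Lemma \ref{le:cap} yields
\begin{equation}\label{eq:onG}
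\lambda_t\le Lq\tau,\qquad\tr P_t\le Cb^{4/3}x^{2/3}\le Cx^2\qquad(t\in I_1).
\end{equation}
Apply \eqref{eq:pot2} from the round of $I_j\setminus I_{j+1}$ in which $\tr P_s$ is smallest. This shows that, on $\mathcal G$,
\begin{equation}\label{eq:Dsum}
\sum_{I_{j+1}}D_t\le Cq\sum_{I_j}\tr P_t\qquad(j=1,2).
\end{equation}
By Lemma \ref{le:probe}, it follows that
\begin{equation}\label{eq:probesum}
\sum_{I_3}\omega_t\|\hat z_t\|^2\le C\sum_{I_2}\tr P_t.
\end{equation}

\emph{Step 2: small states.} On $\mathcal G\cap\{\|z_{t_0}\|<x_-\}$, we have $\tr P_t\le Cb^2\mu^{2/7}$ for $t\in I_1$. By \eqref{eq:J}, $J_t\le\sqrt{\tr P_t}+\sqrt{\omega_t}\|\hat z_t\|$. So \eqref{eq:probesum} and Cauchy--Schwarz give $U\le CTb\mu^{1/7}$. By Lemma \ref{le:facts}(c), this event has probability at most $C\mu^{-8/7}$. Its contribution to $\E[U;\mathcal G]$ is at most $CTb/\mu=CTb^2/\zeta$.

\emph{Step 3: comparison with $\pi'$.} Work on $\mathcal H=\mathcal G\cap\{\|z_{t_0}\|\ge x_-\}$. Regular rounds have $\rho_t\ge\|\hat z_t\|\ge x/A$, so \eqref{eq:J} and \eqref{eq:probesum} give
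\begin{equation}\label{eq:U}
U\le\frac Cx\sum_{I_2}\tr P_t.
\end{equation}
Let $0<\theta\le1/(2+2L)$. Until $\theta$ is fixed in Step 5, no constant depends on $\theta$ or on $\mu_0$. For $t\in I_2$,
\begin{equation}\label{eq:three}
\tr P_t=\tr(\Pi'_tP_t)+a_t'^\top P_ta'_t\le\tr(\Pi'_tP_t)+2y_t+2Lq\tau\|\delta_t\|^2.
\end{equation}
We bound the three terms in turn.

Let $P'_t$ follow \eqref{eq:g} along the actions of $\pi'$, starting from $P'_{t_0}=0$. By \eqref{eq:onG}, Lemma \ref{le:compare} applies on $[t-\tau,t]\subseteq I_1$. Since $(q\tau)^2/\sigma^2\le8x^2/\tau$ by \eqref{eq:tau},
\[
\sum_{I_2}\tr(\Pi'_tP_t)\le\frac1\theta\sum_{I_2}\tr(\Pi'_tP'_t)+C\theta x^2\sum_{I_1}\|\delta_t\|^2.
\]
For the second term, suppose that $y_t>\theta D_t/q$. Then \eqref{eq:D} gives $\theta y_t^2<q(y_t+\sigma^2)$. Hence $y_t\le q/\theta+\sqrt{q\sigma^2/\theta}\le Cb^2/\theta$ by Lemma \ref{le:noise}(b). With \eqref{eq:Dsum}, this yields
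\[
\sum_{I_2}y_t\le C\theta\sum_{I_1}\tr P_t+CTb^2/\theta.
\]
For the third term, Lemma \ref{le:noise}(b) gives $q\tau\le Cx^2(b/x)^{4/3}\le Cx^2\mu^{-4/7}$. This is at most $\theta x^2$ if $\mu_0$ is large enough in terms of $\theta$.

Inserting the three bounds in \eqref{eq:U} and \eqref{eq:three}, we obtain on $\mathcal H$
\begin{equation}\label{eq:key}
U\le\frac{C}{\theta}\sum_{I_2}\frac{\tr(\Pi'_tP'_t)+b^2}{x}+C\theta\sum_{I_1}\Big(\frac{\tr P_t}{x}+x\|\delta_t\|^2\Big).
\end{equation}

\emph{Step 4: returning to regret.} Consider the last sum in \eqref{eq:key}. In a regular round, $\rho_t\le Cx$, so $\tr P_t/x\le CJ_t$ by \eqref{eq:J}. In such a round, \eqref{eq:r} also gives $x\|\delta_t\|^2\le4A(r_t+r'_t)$. By \eqref{eq:onG}, the irregular rounds together add at most $\mu^{-4}T\cdot Cx_+\le CTb^2/\zeta$.

The first sum is nonnegative, so we may take its expectation over the whole space. Lemma \ref{le:facts}(c) gives $\E[b^2/x]\le Cb^2/\zeta$. Given $z_{t_0}$ and the history of $\pi'$, the quantities $x$ and $a'_t$ are known and $z_t$ has covariance $P'_t$. Therefore
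\[
\E\frac{\tr(\Pi'_tP'_t)}{x}\le\E\frac{\|\Pi'_tz_t\|^2}{x}\le2A\,\E r'_t+\frac{\E[\|z_t\|^2;\,t\text{ irregular}]}{b}\le2A\,\E r'_t+\frac{Cb^2}{\zeta}.
\]
The second inequality uses \eqref{eq:r}. For the third, Cauchy--Schwarz and Lemma \ref{le:regular} bound the expectation in the numerator by $C\zeta^2\mu^{-4}$. Combining these estimates with \eqref{eq:split} and Step 2,
\begin{equation}\label{eq:block}
\sum_{I_3}\E J_t\le C_1\theta\sum_{I_0}\E J_t+\frac{C}{\theta}\sum_{I_0}\Big(\E r'_t+\frac{b^2}{\zeta}\Big),
\end{equation}
where $C_1\le C$.

\emph{Step 5: summing over blocks.} Fix $\theta=\min\{1/(8C_1),1/(2+2L)\}$, and then fix $\mu_0$. Sum \eqref{eq:block} over $t_0=1+jT$ with $j\ge1$ and $t_0+4T\le n+1$. Each round lies in at most four of the intervals $I_0$. The intervals $I_3$ cover all but at most $5T$ rounds, and each uncovered round has $\E J_t\le\zeta$. Hence
\[
\sum_{t=1}^n\E J_t\le5T\zeta+\frac12\sum_{t=1}^n\E J_t+CR_n(\pi')+Cnb^2/\zeta.
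\]
The condition $n\ge\tau_0\mu^3$ gives $T\zeta\le2nb^2/\zeta$, and Theorem \ref{th:lower} gives $nb^2/\zeta\le CR_n(\pi')$. Thus $\sum_t\E J_t\le CR_n(\pi')$. Since $\pi'$ was arbitrary, \eqref{eq:main} follows.

Finally, \eqref{eq:U}, \eqref{eq:onG} and Lemma \ref{le:facts}(c) give $\E[U;\mathcal H]\le CTb^{4/3}\E x^{-1/3}\le CT\zeta\mu^{-4/3}$. Using this bound in place of \eqref{eq:key} and summing over the same blocks proves the second claim.
\end{proof}

Theorems \ref{th:lower} and \ref{th:main} place the optimal regret per round between $c\zeta\mu^{-2}$ and $C\zeta\mu^{-4/3}$. Inequality \eqref{eq:main} says more: wherever in this range the optimum lies, Kalman-CTP attains it up to a constant. It does so without being given $\kappa$, $S$ or the horizon.

\section{Discussion on Kalman-CTP and Optimism-Based Methods}\label{sec:discussion}

We now consider the isotropic systems
\begin{equation}\label{eq:iso}
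\Gamma=\sqrt{1-\epsilon}\,O,\qquad Q=\epsilon I,\qquad\sigma^2\ge\min\{1,d\epsilon\},
\end{equation}
where $O$ is orthogonal and $0<\epsilon<1$. For $O=I$, this is the drift model of \cite{bogunovic} with a linear kernel. Here $Z=I$, $\zeta=\sqrt d$ and $\kappa=2$, so all constants in this section are absolute.

\subsection{The Optimal Regret}

\begin{theorem}\label{th:iso}
Let $\beta=\min\{1,(d\sigma^2\epsilon)^{1/3}\}$. For the system \eqref{eq:iso} and all sufficiently large $n$,
\[
c\,n\sqrt d\,\beta\le R_n^*\le R_n(\text{Kalman-CTP})\le C\,n\sqrt d\,\beta.
\]
\end{theorem}
\begin{proof}
Here $m(k)=d(1-(1-\epsilon)^k)$ lies between $\frac12d\min\{1,\epsilon k\}$ and $d\min\{1,\epsilon k\}$. Let $k_*=\sqrt{d\sigma^2/\epsilon}\ge1$. By \eqref{eq:scales}, $\tau_0\le2k_*$, and either $\epsilon\tau_0\ge1$ or $\tau_0\ge k_*/\sqrt2$. With \eqref{eq:b}, this shows that $c\beta^{3/2}\le\mu^{-2}\le C\beta^{3/2}$. Theorem \ref{th:main} now gives the upper bound. Theorem \ref{th:lower} gives the lower bound if $\beta$ exceeds a small constant $\beta_0\le1/4$, which we choose below.

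Let $\beta\le\beta_0$. Since $\beta\ge\epsilon$, the choice $\tau=\lceil\beta/\epsilon\rceil$ gives $p\triangleq\epsilon\tau\in[\beta,2\beta]$. Take any policy $\pi'$ and any $\tau+1$ consecutive rounds, relabeled $0,\dots,\tau$. Let $P'_s$ follow its actions from $P'_0=0$. We compare it with the reference sequence $a_s=O^sz_0/\|z_0\|$, started from $P_0=pI$. By induction, $\|P_s\|\le2p$, and $P_s$ acts on the orthogonal complement of $a_s$ as a scalar that is at least $\beta$. With $\delta_s=a'_s-a_s$,
\[
\tr(\Pi_{a'_\tau}P_\tau)\ge\beta\big(d-2+\ip{a_\tau}{a'_\tau}^2\big)\ge\beta\big(d-1-\|\delta_\tau\|^2\big).
\]
We have $p^2\tau/\sigma^2\le8d$. So for $\theta\le1/6$, Lemma \ref{le:compare} with $L=2$ gives
\begin{equation}\label{eq:isokey}
\theta\beta\big(d-1-\|\delta_\tau\|^2\big)\le\tr(\Pi_{a'_\tau}P'_\tau)+\frac{64\theta^2d}{\tau}\sum_{s<\tau}\|\delta_s\|^2.
\end{equation}

The event $\mathcal B=\{\zeta/2\le\|z_0\|\le2\zeta\}$ has probability at least $c$. Put $w_s=z_s-\Gamma^sz_0$, so that $\E\|w_s\|^2\le2d\beta$. On $\mathcal B$ we have $\|\Gamma^sz_0\|\ge\zeta/4$, and
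\[
\|\delta_s\|^2\le C\big(r'_s/\zeta+\|w_s\|^2/\zeta^2\big),\qquad\|\Pi_{a'_\tau}z_\tau\|^2\le6\zeta r'_\tau+9\|w_\tau\|^4/\zeta^2.
\]
The first bound is trivial if $\|w_s\|>\zeta/8$. Otherwise it follows from \eqref{eq:r}, $\|z_s\|\ge\zeta/8$ and $\|a_s^*-a_s\|\le8\|w_s\|/\zeta$. The second follows from \eqref{eq:r} if $\|w_\tau\|\le\zeta$, and from $\|z_\tau\|\le3\|w_\tau\|$ otherwise.

Since $\mathcal B$ depends only on $z_0$, we have $\E[\tr(\Pi_{a'_\tau}P'_\tau);\mathcal B]\le\E[\|\Pi_{a'_\tau}z_\tau\|^2;\mathcal B]$. Integrating \eqref{eq:isokey} over $\mathcal B$ therefore yields
\[
c\theta d\beta\le C\zeta\Big(\E r'_\tau+\frac1\tau\sum_{s<\tau}\E r'_s\Big)+Cd\beta(\theta^2+\beta).
\]
Choose $\theta$ and then $\beta_0$ so that the last term is at most half of the left side. Summing over all positions of the window gives $R_n(\pi')\ge c(n-\tau)\sqrt d\,\beta$.
\end{proof}

Neither bound of \cite{gms} reaches this order. Take $O=I$, $\sigma=1$ and $d\epsilon\le1$, so that the optimal regret per round has order $\sqrt d\,(d\epsilon)^{1/3}$. Repeating one action drives its error variance to $\sqrt\epsilon$. Any lower bound on $P_t$ that is valid for all policies and rounds is thus at most $\sqrt\epsilon I$, and with it \cite[Theorem 2]{gms} gives at most $\sqrt{d\epsilon}$ per round. In the other direction, the proof of Theorem \ref{th:lower} shows that the term $2\|e_t\|$ in \cite[Theorem 4]{gms} has mean at least $cb\ge c\sqrt d\,(d\epsilon)^{1/4}$.

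\subsection{Performance of Kalman-UCB, IDEA and KODE}

These methods select
\begin{equation}\label{eq:optimism}
a_t\in\arg\max_{\|a\|=1}\ \ip{a}{\hat z_t}+u_t(a).
\end{equation}
KODE uses $u_t=0$, Kalman-UCB uses $u_t(a)=\|P_t^{1/2}a\|$, and IDEA uses $u_t(a)=\|\Gamma P_ta\|/\sqrt{a^\top P_ta+\sigma^2}$. When $P_t\preceq I$, $\|\Gamma\|\le1$ and $\sigma=1$, all three functions are $2$-Lipschitz on the unit ball.

\begin{theorem}\label{th:sep}
Consider \eqref{eq:iso} with $\sigma=1$ and $\epsilon\le1/2$. If every $u_t$ is $\Lambda$-Lipschitz, then in every dimension the policy \eqref{eq:optimism} satisfies
\[
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E X_t\le C\sqrt{1+\Lambda}\,\epsilon^{-1/4}.
\]
Consequently, there is an absolute constant $K$ such that, for $\epsilon=K/d^2\le1/2$ and all large $n$, each of Kalman-UCB, IDEA and KODE has regret at least $c\,d^{1/3}R_n^*$.
\end{theorem}
\begin{proof}
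Comparing $a_t$ with the greedy action $\hat a_t$ in \eqref{eq:optimism} gives $\frac12\|\hat z_t\|\,\|a_t-\hat a_t\|^2\le\Lambda\|a_t-\hat a_t\|$. Hence $\big\|\|\hat z_t\|a_t-\hat z_t\big\|\le2\Lambda$. Put $k_t=P_ta_t/\sqrt{1+a_t^\top P_ta_t}$. As $P_t\preceq I$, we have $\|k_t\|^2\le\ip{a_t}{k_t}\le1$, and so
\begin{equation}\label{eq:near}
\|\hat z_t\|\,\|k_t\|^2\le\ip{\hat z_t}{k_t}+2\Lambda\|k_t\|.
\end{equation}
With $\nu_t\sim\mathcal N(0,1)$ independent of $\mathcal F_{t-1}$, the filter reads
\[
\hat z_{t+1}=\Gamma(\hat z_t+k_t\nu_t),\qquad P_{t+1}=\Gamma(P_t-k_tk_t^\top)\Gamma^\top+\epsilon I.
\]
A bar will denote the limiting time average of an expectation. All moments below are bounded in $t$. We may therefore pass to a sequence of horizons along which these averages converge and the limit superior in the theorem is attained. Put $M=\overline{\|\hat z\|^2}$. The average reward is at most $\sqrt M$.

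First, $\E\|\hat z_{t+1}\|^2=(1-\epsilon)\E[\|\hat z_t\|^2+\|k_t\|^2]$, so $\overline{\|k\|^2}\le2\epsilon M$. Second, $F_t=\hat z_t^\top P_t\hat z_t$ satisfies
\[
\E F_{t+1}\le\E\big[F_t-\ip{\hat z_t}{k_t}^2+\|k_t\|^2+\epsilon\|\hat z_{t+1}\|^2\big],
\]
so $\overline{\ip{\hat z}{k}^2}\le3\epsilon M$. Third, the Hessian of $\|z\|^3$ has norm $6\|z\|$, and Taylor's formula gives
\[
\E\|\hat z_{t+1}\|^3\le(1-\epsilon)\E\|\hat z_t\|^3+C\,\E\big[\|\hat z_t\|\,\|k_t\|^2+\|k_t\|\big].
\]
Averaging, and using \eqref{eq:near} with Jensen's inequality, we get
\[
\epsilon M^{3/2}\le\epsilon\,\overline{\|\hat z\|^3}\le C(1+\Lambda)\sqrt{\epsilon M}.
\]
Thus $M\le C(1+\Lambda)\epsilon^{-1/2}$, which proves the first claim.

For $\epsilon=K/d^2$ with $K$ large, the three methods earn at most $\sqrt d/4$ per round in the limit, while $\E\|z_t\|\ge\sqrt{d/3}$. Their regret is therefore at least $cn\sqrt d$. By Theorem \ref{th:iso}, $R_n^*\le Cnd^{1/6}$.
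\end{proof}

The difference is also visible in the reward. Let $\sigma=1$ and $d\to\infty$, with $d\epsilon\to0$ and $d^2\epsilon\to\infty$. The fraction of $\E\|z_t\|$ earned per round then tends to one for Kalman-CTP, and to zero for the other three methods. Multiplying their optimism terms by a fixed confidence parameter does not change this.

\section{Conclusion}\label{sec:conclusion}

Although estimation and action selection do not separate in this environment, one threshold test on the Kalman error covariance attains the optimal regret of each system up to a factor that depends only on its conditioning. For isotropic systems we found the order of that regret, and showed that the earlier optimism-based methods can miss it by a power of the dimension. The constant given by our proof is large, and we have not optimized it or tested the method numerically. The analysis does not cover finite action sets or singular $Q$. We also leave open whether an efficient method can attain a factor that is independent of $\kappa$.

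\end{document}
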